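\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mle}{\widehat\theta_n}

\title{Asymptotic Normality and Efficiency of the Maximum Likelihood Estimator
at Every Parameter Value in Tame Models with Moving Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$-parameter models for $N$-dimensional observations whose support
may depend on the parameter. The density is assumed to be tame, that is,
continuous in the parameter and definable in an o-minimal structure. Every
formula built from algebraic operations, exponentials, logarithms and case
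distinctions is definable. For real-valued observations and any $d$, we prove
that regularity in quadratic mean alone makes the maximum likelihood estimator
on a compact set asymptotically normal and efficient at every interior
parameter value, locally uniformly and with sub-Gaussian tails. For general $N$
the same holds if the score has locally bounded moments of order
$q>\min(N,d)$, and it can fail for $q=\min(N,d)$. Without tameness the
threshold is $d$. A version for factorized likelihoods covers the $r$-largest
four-parameter kappa model on its whole regular range, and with it the
$r$-largest generalized extreme-value model. The method also applies to
non-regular models on the line. The main new ingredient is a Kolmogorov
inequality in which the dimension of the sample space replaces that of the
parameter.
\end{abstract}

\noindent{\bf Keywords}: Asymptotic efficiency; kappa distribution; maximum
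likelihood; moving support; o-minimal structure; $r$ largest order statistics.

\section{Introduction}

When the support of a density moves with the parameter, the log-likelihood
takes the value $-\infty$ in every neighborhood of the true value with positive
probability. Neither Cram\'er's conditions nor the Lipschitz condition of
\citet[Theorem~5.39]{vdV} can then hold. \citet{Smith} treated a large class of
such families on the line. \citet{BS} objected that his proof of asymptotic
normality controls a supremum of expectations where the expectation of a
supremum is needed, and remarked that they knew of no general theory. They
reduced asymptotic normality to four conditions: differentiability in quadratic
mean, negligible loss of support, a Lipschitz bound on the common support, and
the root-$n$ rate. They verified these for the generalized extreme-value (GEV)
family. \citet{PSP} verified them for the $r$-largest GEV model, and suggested
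that their strategy should extend to other likelihoods of order statistics.

In both papers the last three conditions need long estimates that are specific
to the model, and they turn out to hold wherever the first one does. It is
natural to ask whether they have to be checked at all. Two classical results
dispense with pointwise bounds. \citet{LeCam} showed that conditions in
quadratic mean suffice for a scalar parameter. For $d$ parameters, the method
of \citet[Chapters~I and~III]{IH} works when the score has more than $d$
moments. This is restrictive for moving supports. In the GEV model with shape
$k=-\gamma$ it gives $k<1/3$, whereas the regular range is $k<1/2$, and every
additional parameter shrinks the range further.

We show that for densities given by a formula, the relevant dimension is the
smaller of $d$ and the dimension $N$ of one observation. The precise
assumption, called tameness, is stated in Section~\ref{sec:model}. There are
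four results.
\begin{enumerate}[label=(\alph*)]
\item In every tame regular model on the real line, the maximum likelihood
estimator is asymptotically efficient at every parameter value. For general
$N$, score moments of order $q>\min(N,d)$ suffice (Theorem~\ref{thm:main}).
\item The threshold $\min(N,d)$ is exact, and without tameness it is $d$
(Theorem~\ref{thm:sharp}).
\item For likelihoods that are products of low-dimensional factors, the
dimension of the factors takes the place of $N$ (Theorem~\ref{thm:product}).
This settles the $r$-largest kappa model of \citet{ShinPark}, and it contains
the asymptotic normality theorem of \citet{PSP} (Corollary~\ref{cor:kappa}).
\item In non-regular tame models on the line, the rate of the estimator follows
from estimates of Hellinger distances, and its limit law from
finite-dimensional limits of likelihood ratios (Theorem~\ref{thm:nonregular}).
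\end{enumerate}

The difficulty is the one identified by B\"ucher and Segers: the integral of a
supremum over a $d$-dimensional set of parameters has to be bounded. For each
observation $x$, choose a parameter at which the supremum is nearly attained.
As $x$ runs through $\R^N$, the chosen parameters fill a set of dimension at
most $N$, and tameness bounds the size of this set. The supremum over all
parameters may therefore be replaced by the supremum over this set, which does
not depend on $x$. For $N=1$ it is a bounded number of curves, and along a
curve Le Cam's scalar argument applies.

Section~\ref{sec:model} gives the definitions and the results we quote, and
Section~\ref{sec:kolmogorov} states the basic inequality.
Sections~\ref{sec:regular}--\ref{sec:nonregular} treat regular, $r$-largest and
non-regular models, and Section~\ref{sec:discussion} is a discussion. The longer
proofs are collected in the appendix.

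\section{Model and results from tame geometry}
\label{sec:model}

\subsection{Tame and regular models}

Let $\Theta\subset\R^d$ be open, and let $p_\theta$, $\theta\in\Theta$, be
finite-valued probability densities with respect to an arbitrary
$\sigma$-finite Borel measure $\nu$ on $\R^N$. We write $|\cdot|$ for the
maximum norm, $\|\cdot\|_q$ for the norm of $L^q(\nu)$, and
\[
s_\theta=p_\theta^{1/2},\qquad H(\theta,\theta')=\|s_\theta-s_{\theta'}\|_2,
\qquad \bar p_K=\sup_{\theta\in K}p_\theta .
\]
The observations $X_1,\ldots,X_n$ are independent with law $P_{\theta_0}$, and
\[
\Lambda_n(\theta)=\sum_{i=1}^n\log\frac{p_\theta(X_i)}{p_{\theta_0}(X_i)} .
\]
As in \citet{BS} and \citet{PSP}, $\mle$ is any measurable maximizer of the
likelihood over a compact set $K\subset\Theta$.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^j$,
called \emph{definable}, with three properties. It contains the semialgebraic
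sets. It is closed under Boolean operations, products and projections. Its
subsets of $\R$ are finite unions of points and intervals. A function is
definable if its graph is. Compositions, inverses, derivatives, and suprema
over definable sets preserve definability.

We fix a structure in which $\exp$ is definable. One such structure also
contains all restrictions of analytic functions to compact cubes \citep{vdDM},
which covers analytic normalizing constants. Larger ones contain the gamma
function on $(0,\infty)$ and the normal distribution function
\citep{vdDS,Speissegger}. We call the model \emph{tame} if
\begin{enumerate}[label=(T\arabic*)]
\item $(\theta,x)\mapsto p_\theta(x)$ is definable on $Q\times\R^N$ for every
compact cube $Q\subset\Theta$;
\item $\theta\mapsto p_\theta(x)$ is continuous for every $x$.
\end{enumerate}
Thus the density may have kinks and cusps, and it may vanish at a moving
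boundary, but it may not jump there.

We call the model \emph{regular} if it is identifiable, the map
$\theta\mapsto s_\theta\in L^2(\nu)$ is continuously differentiable, with
derivative $\frac12\dot\ell_\theta s_\theta$, and
$I(\theta)=\E_\theta\dot\ell_\theta\dot\ell_\theta^T$ is nonsingular. Apart from
identifiability, this is the definition of \citet[Section~2.1]{BKRW}. In a tame
model it can be read off from the Fisher information, by the following variant
of a lemma of \citet{Hajek}.

\begin{lemma}[Checking regularity]
\label{lem:regular}
Let the model be tame. Suppose that, for every $\theta_0$ and
$P_{\theta_0}$-almost every $x$, the map $\theta\mapsto p_\theta(x)$ is $C^1$
near $\theta_0$. If the Fisher information computed from
$\dot\ell_\theta=\nabla\log p_\theta$ is finite and continuous, then
$\theta\mapsto s_\theta$ is continuously differentiable in $L^2(\nu)$, with
derivative $\frac12\dot\ell_\theta s_\theta$.
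\end{lemma}

\subsection{Results used in the proofs}

We use four facts about definable sets. Chapter numbers refer to \citet{vdD}.
\begin{enumerate}[label=(O\arabic*)]
\item Definable sets are Borel. A definable function on an open set is $C^1$
outside a relatively closed Lebesgue null set. A definable function of one
variable is $C^1$ and monotone on each of finitely many intervals that cover
its domain up to finitely many points (Chapters~3 and~7).
\item From a definable family of nonempty sets one can select points by a
definable map (Chapter~6). The image of $\R^m$ under a definable map has
dimension at most $m$ (Chapter~4).
\item For a definable family of subsets of $[-1,1]^d$ of dimension at most $m$,
there is a constant $C$ such that each member is a union of at most $C$ images
of $(0,1)^m$ under $C$-Lipschitz maps. This is the $C^1$ case of the
Yomdin--Gromov parametrization in the form of \citet[Corollary~5.2]{PW}.
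\item A definable family of sets is a Vapnik--Chervonenkis (VC) class
\citep{Laskowski}. Hence a definable family of functions is VC-subgraph.
\end{enumerate}

We also use two facts about
$S=\sup_{f\in\mathcal F}|\sum_{i\le n}\{f(X_i)-\E f\}|$. Our classes
$\mathcal F$ depend continuously on a finite-dimensional parameter, so this
supremum is measurable. If $\mathcal F$ is VC-subgraph with envelope $F$, then
\begin{equation}
\E S\le C(n\E F^2)^{1/2},
\label{eq:vc}
\end{equation}
where $C$ depends only on the VC index
\citep[Theorems~2.6.7 and~2.14.1]{vdVW}. If $|f-\E f|\le b$ and
$\operatorname{Var}f\le v$ on $\mathcal F$, then Talagrand's inequality, in the
form of \citet{Bousquet}, gives
\begin{equation}
P\{S>2\E S+(2nvy)^{1/2}+2by\}\le e^{-y},\qquad y>0.
\label{eq:talagrand}
\end{equation}

\section{A Kolmogorov inequality for tame functions}
\label{sec:kolmogorov}

Let $B=[-1,1]^d$. For a function $f_t(x)$, a set $\Gamma\subset B$ and
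$0<\eta\le2$, put
\[
\omega_\Gamma(f,\eta)(x)=\sup\{|f_t(x)-f_{t'}(x)|:\ t,t'\in\Gamma,\ |t-t'|\le\eta\},
\qquad \omega=\omega_B .
\]

\begin{proposition}[Kolmogorov inequality]
\label{prop:kolmogorov}
Let $f^c_t(x)$ be definable in $(c,t,x)\in\mathcal C\times B\times\R^N$ and
continuous in $t$. Let $q\ge1$ and $0<\alpha\le1$ satisfy
\[
\beta=\alpha-\frac{\min(N,d)}q>0 .
\]
There is a constant $C$ such that, for all $c\in\mathcal C$, $A>0$ and
$0<\eta\le2$,
\[
\|f^c_t-f^c_{t'}\|_q\le A|t-t'|^\alpha\ \text{ for all }t,t'\in B
\qquad\Longrightarrow\qquad
\|\omega(f^c,\eta)\|_q\le CA\eta^\beta .
\]
\end{proposition}

Kolmogorov's classical inequality has $d$ in place of $\min(N,d)$. In our
applications the auxiliary parameter $c$ describes the center and the shape of
a small set of parameters, so it matters that $C$ does not depend on $c$. For
example, if $N=1$ and the Hellinger distance is locally Lipschitz, then
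\[
\int\sup_{|\theta-\theta_0|\le\delta}(s_\theta-s_{\theta_0})^2\,d\nu\le C\delta^2
\]
for small $\delta$, locally uniformly in $\theta_0$. The proof is in
Appendix~\ref{app:kolmogorov}.

\section{Root-$n$ rate and asymptotic normality}
\label{sec:regular}

For $q\ge2$, consider the condition
\begin{equation}
\theta\mapsto\E_\theta|\dot\ell_\theta|^q\ \text{ is locally bounded on }\Theta.
\tag{$M_q$}
\end{equation}
Every regular model satisfies $(M_2)$. Put
$\Delta_n=n^{-1/2}\sum_{i\le n}\dot\ell_{\theta_0}(X_i)$.

\begin{theorem}[Efficiency at every parameter value]
\label{thm:main}
Let the model be tame and regular. Suppose that $N=1$ or, more generally, that
$(M_q)$ holds for some $q>\min(N,d)$. Let $K\subset\Theta$ be compact.
\begin{enumerate}[label=(\roman*)]
\item There are $c,C>0$ such that, for all $n\ge1$, $y>0$ and $\theta_0\in K$,
\[
P_{\theta_0}\{\Lambda_n(\theta)\ge0\text{ for some }\theta\in K
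\text{ with }\sqrt n|\theta-\theta_0|>y\}\le Ce^{-cy^2}.
\]
In particular, $P_{\theta_0}(\sqrt n|\mle-\theta_0|>y)\le Ce^{-cy^2}$.
\item For every $M$, uniformly in $\theta_0\in K$,
\[
\sup_{|t|\le M}\bigl|\Lambda_n(\theta_0+t/\sqrt n)-t^T\Delta_n
+\tfrac12t^TI(\theta_0)t\bigr|=o_p(1).
\]
\item Uniformly for $\theta_0$ in compact subsets of the interior of $K$,
\[
\sqrt n(\mle-\theta_0)=I(\theta_0)^{-1}\Delta_n+o_p(1)
\rightsquigarrow\mathcal N_d\{0,I(\theta_0)^{-1}\}.
\]
\end{enumerate}
\end{theorem}

The theorem assumes no support condition, Lipschitz envelope or dominating
function, and consistency is part of the conclusion. The next result shows
that neither tameness nor the strict inequality for $q$ can be dropped.

\begin{theorem}[Exactness of the threshold]
\label{thm:sharp}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For every $N\ge2$ there is a tame regular model satisfying $(M_q)$ with
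$q=\min(N,d)$, and a value $\theta_0$ at which $\sqrt n(\mle-\theta_0)$ is not
bounded in probability.
\item There is a regular model with $N=1$, satisfying (T2) and $(M_d)$, in which
$\sqrt n(\mle-\theta_0)$ is bounded in probability at no $\theta_0$.
\end{enumerate}
In both parts $K$ is any compact neighborhood of $\theta_0$, the measure $\nu$
is finite, and the densities are bounded by one and are $C^2$ in $\theta$.
\end{theorem}

\begin{corollary}[Risk and likelihood-based inference]
\label{cor:inference}
Suppose that conclusions (i)--(iii) of Theorem~\ref{thm:main} hold in a regular
model, and let $\theta_0$ be interior to $K$.
\begin{enumerate}[label=(\roman*)]
\item All moments of $\sqrt n(\mle-\theta_0)$ converge to those of the normal
limit, locally uniformly in $\theta_0$.
\item The parametric bootstrap estimates the law of $\sqrt n(\mle-\theta_0)$
consistently.
\item Let $\psi:\Theta\to\R^j$ be $C^1$, with derivative of rank $j$ at
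$\theta_0$. Then twice the log-likelihood ratio for the hypothesis
$\psi(\theta)=\psi(\theta_0)$ converges in law to $\chi^2_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
The tail bound gives uniform integrability, and hence (i). Part (ii) follows
from the uniformity in Theorem~\ref{thm:main}(iii), the consistency of $\mle$
and the continuity of $I$. For (iii), the constrained and unconstrained
maximizers both satisfy $\Lambda_n\ge0$, so both lie within $O_p(n^{-1/2})$ of
$\theta_0$. The rescaled constraint set converges on bounded sets to the kernel
of $\dot\psi_{\theta_0}$. By the quadratic expansion, the statistic equals, up
to $o_p(1)$, the squared $I(\theta_0)$-distance from
$I(\theta_0)^{-1}\Delta_n$ to this kernel.
\end{proof}

\section{Models for the $r$ largest order statistics}
\label{sec:largest}

For the $r$ largest values in a block, $N=r$, and Theorem~\ref{thm:main} may ask
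for more moments than the score has. These likelihoods, however, are products
of factors that involve one coordinate each. The idea of treating factors
separately is taken from the sequential criterion of \citet{PSP}. A gradient is
set to zero where it does not exist.

\begin{theorem}[Factorized likelihoods]
\label{thm:product}
Let the model be tame and regular. Suppose that, for $x$ outside a $\nu$-null
set and all $\theta$,
\[
p_\theta(x)=\prod_{j=1}^Jg_j(\theta,x_{A_j}),
\]
where $x_{A_j}$ consists of at most $m$ coordinates of $x$. Suppose that each
$g_j\ge0$ is definable in the sense of (T1) and is continuous in $\theta$
wherever it is positive. Suppose finally that for every compact
$K\subset\Theta$ there are $q>\max(2,m)$ and $b>0$ with
\begin{equation}
\sup_{\theta\in K}\E_\theta\Bigl\{\sum_{j=1}^J|\nabla\log g_j|^q
+(\bar p_K/p_\theta)^b\Bigr\}<\infty .
\label{eq:product}
\end{equation}
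Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

The last term in \eqref{eq:product} is a condition of Wald's type. It holds
with $b=1$ whenever $\bar p_K$ is integrable.

We apply the theorem to the $r$-largest version \citep{ShinPark} of the kappa
distribution of \citet{Hosking}. For $\theta=(\mu,\sigma,k,h)$ with $\sigma>0$
and $(r-1)h<1$, put
\[
w(x)=1-k(x-\mu)/\sigma,\qquad T(x)=w(x)^{1/k},\qquad F(x)=\{1-hT(x)\}^{1/h},
\]
with the continuous limits at $k=0$ and $h=0$. The Lebesgue density is
\begin{equation}
p_\theta(x)=\sigma^{-r}\prod_{i=1}^{r-1}(1-ih)\;F(x_r)^{1-rh}
\prod_{j=1}^rT(x_j)^{1-k}
\label{eq:kappa}
\end{equation}
if $x_1>\cdots>x_r$, all $w(x_j)>0$ and $hT(x_r)<1$, and it is zero otherwise.
Both endpoints can move with $\theta$. The choice $h=0$ gives the $r$-largest
GEV model, and $h=-1$ gives the $r$-largest generalized logistic model. Let
\[
\Theta_r=\Bigl\{\theta:\ \sigma>0,\quad k<\frac12,\quad h<\frac1{r+1},
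\quad hk<\frac12\Bigr\}.
\]

\begin{corollary}[The $r$-largest kappa model]
\label{cor:kappa}
For $r\ge2$, the model \eqref{eq:kappa} is regular on $\Theta_r$, and the
conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:inference} hold
there. The same is true for every $r\ge1$ when $h$ is held fixed. At points
outside $\Theta_r$ the model is not differentiable in quadratic mean.
\end{corollary}

Unlike the threshold for $k$, the threshold for $h$ depends on $r$. The
corollary includes the values $k=0$ and $h=0$. It therefore justifies the
$\chi^2_1$ likelihood ratio test of the $r$-largest GEV model within the kappa
family, as well as profile likelihood intervals for return levels. For $h$
fixed at zero, it also gives the validity of likelihood ratio tests and of the
parametric bootstrap, which \citet{PSP} leave for later work.

\section{Non-regular models on the line}
\label{sec:nonregular}

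Proposition~\ref{prop:kolmogorov} needs only a H\"older condition, so infinite
Fisher information is no obstacle. Let $\theta_0$ be interior to $K$. Let
$D_\delta$ be invertible $d\times d$ matrices with $D_\delta\to0$ as
$\delta\downarrow0$, which describe the small Hellinger balls in the following
sense.
\begin{enumerate}[label=(H\arabic*)]
\item There is $\alpha\in(1/2,1]$ such that, for every $M$, some constant $C_M$
and all small $\delta$,
\[
H(\theta_0+D_\delta t,\theta_0+D_\delta t')\le C_M\,\delta|t-t'|^\alpha,
\qquad |t|,|t'|\le M .
\]
\item For every $L$ there is $M$ such that, for all small $\delta$,
\[
\theta\in K,\quad H(\theta,\theta_0)\le L\delta
\qquad\Longrightarrow\qquad|D_\delta^{-1}(\theta-\theta_0)|\le M .
\]
\end{enumerate}

\begin{theorem}[Non-regular models]
\label{thm:nonregular}
Let the model be tame with $N=1$, let $\bar p_K$ be $\nu$-integrable, and assume
(H1) and (H2). Put
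\[
\widehat t_n=D_{1/\sqrt n}^{-1}(\mle-\theta_0),\qquad
Z_n(t)=\exp\Lambda_n(\theta_0+D_{1/\sqrt n}\,t).
\]
\begin{enumerate}[label=(\roman*)]
\item We have $P_{\theta_0}\{\sqrt nH(\mle,\theta_0)>y\}\le Ce^{-cy^2}$ for all
$n$ and $y$, and $\widehat t_n=O_p(1)$.
\item On every compact subset of $\R^d$, the processes $Z_n$ are asymptotically
tight for the uniform norm.
\item If the finite-dimensional laws of $Z_n$ converge, then the limit has a
continuous version $Z$. If $Z$ almost surely has a unique maximizer, then
$\widehat t_n$ converges in law to it.
\end{enumerate}
\end{theorem}

With Hellinger distances alone, the classical tightness argument needs
$2\alpha>d$, which is impossible for $d\ge2$. Here $2\alpha>1$ suffices for
every $d$.

As an example, take the four-parameter beta density, proportional to
$(x-e_1)^{\kappa_1-1}(e_2-x)^{\kappa_2-1}$ on $(e_1,e_2)$, with
$\kappa_1,\kappa_2>1$. Let the true shapes $\kappa_{10},\kappa_{20}$ lie in
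$(1,2)$. Appendix~\ref{app:examples} verifies the assumptions with
$D_\delta=\operatorname{diag}(\delta^{2/\kappa_{10}},\delta^{2/\kappa_{20}},\delta,\delta)$.
The endpoints are thus estimated at the rates $n^{-1/\kappa_{10}}$ and
$n^{-1/\kappa_{20}}$, and the shapes at the rate $n^{-1/2}$. The condition
$\alpha>1/2$ corresponds to shapes above one. For shapes below one the
likelihood is unbounded.

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to the classical theory}

The passage from envelope bounds to the behavior of the estimator uses known
methods. Exponential bounds by truncation and peeling go back to \citet{BM} and
\citet{WS}, and the use of the likelihood ratio process is due to \citet{IH}.
The cases $d=1$ and $q>d$ of Theorem~\ref{thm:main} are essentially those of
Le Cam and of Ibragimov and Has'minskii. Definability is also a familiar source
of VC classes.

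The VC property does not bound the envelope in \eqref{eq:vc}, however. The model
in Theorem~\ref{thm:sharp}(i) has this property, and the estimator still fails.
The envelope is what the calculations of \citet{BS} and \citet{PSP} control. To
our knowledge, the new elements here are the bound on the envelope through the
dimension of the sample space, and the exact threshold that results from it.

\subsection{Scope and extensions}

We have assumed independent observations from the exact model and a compact set
$K$. Some restriction of the parameter set is unavoidable, as the unbounded
likelihood of a normal mixture shows. The finite-block approximation studied by
\citet{DF} and serial dependence are not covered. Densities given by general
integrals or infinite series need not be tame.

The expected information $I(\mle)$ is consistent by continuity. We make no
claim about the observed information, which can be inconsistent under our
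assumptions, as in the Laplace location model. Finally,
Theorem~\ref{thm:nonregular} reduces the non-regular limit law to a
finite-dimensional calculation and the uniqueness of a maximizer. These two
points have to be checked in each model.

\section{Conclusion}

For a tame family on the real line, regularity of the model implies asymptotic
normality and efficiency of the maximum likelihood estimator at every parameter
value, however many parameters there are and however the support moves. In
higher dimensions, the exact moment threshold for the score is $\min(N,d)$. For
likelihoods made of univariate factors, such as those of the $r$ largest order
statistics, a moment of any order above two and a Wald-type bound suffice.

\appendix
\section*{Appendix}

\paragraph{Conventions.}
Given $K$, fix a finite union $K'\subset\Theta$ of compact cubes, and
$\delta_0\in(0,1)$, such that $K'$ contains the $2\delta_0$-neighborhood of $K$.
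The density is definable on $K'\times\R^N$. By (O4), truncated log-likelihood
ratios with parameters in $K'$, and differences of two of them, form VC-subgraph
classes. Their indices are bounded independently of $\theta_0$ and of the
truncation levels, since these can be treated as further parameters. Ratios are
set to one where $p_{\theta_0}=0$. Positive constants $c$ and $C$ may change
from line to line.

\section{Proof of the Kolmogorov inequality}
\label{app:kolmogorov}

Call $\Gamma\subset B$ an \emph{$(m,C_0)$-set} if it contains $0$ and meets at
most $C_02^{jm}$ half-open dyadic cubes of side $2^{-j}$, for every integer
$j\ge-1$.

\begin{lemma}[Reduction of the index set]
\label{lem:reduction}
Let $\phi^c_t(y)$ be definable in $(c,t,y)\in\mathcal C\times B\times\R^m$, and
bounded in $t$ for each $(c,y)$. There is $C_0$ such that, for every $c$ and
$\eta\in(0,2]$, some $(m,C_0)$-set $\Gamma$ satisfies
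\[
\omega(\phi^c,\eta)(y)\le2\,\omega_\Gamma(\phi^c,\eta)(y)
\qquad\text{for all }y\in\R^m .
\]
\end{lemma}

\begin{proof}
For each $(c,\eta,y)$, consider the pairs $(t,t')\in B^2$ with $|t-t'|\le\eta$
and $|\phi^c_t(y)-\phi^c_{t'}(y)|\ge\frac12\omega(\phi^c,\eta)(y)$. These sets
of pairs are nonempty and form a definable family. By (O2), select such a pair
$t(c,\eta,y)$, $t'(c,\eta,y)$ definably, and put
\[
\Gamma_{c,\eta}=\{0\}\cup t(c,\eta,\R^m)\cup t'(c,\eta,\R^m).
\]
The asserted inequality holds by construction. The sets $\Gamma_{c,\eta}$ form
a definable family and have dimension at most $m$. By (O3), each is a union of
at most $C$ images of $(0,1)^m$ under $C$-Lipschitz maps. For $j\ge0$, divide
$(0,1)^m$ into $2^{jm}$ equal cubes. The image of each has diameter at most
$C2^{-j}$, so it meets a bounded number of dyadic cubes of side $2^{-j}$. The
case $j=-1$ is trivial.
\end{proof}

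\begin{lemma}[Chaining]
\label{lem:chaining}
Let $\Gamma$ be an $(m,C_0)$-set. Let $f_t(x)$ be continuous in $t$ for
$\nu$-almost every $x$, with $\|f_t-f_{t'}\|_q\le A|t-t'|^\alpha$. If
$\beta=\alpha-m/q>0$, then $\|\omega_\Gamma(f,\eta)\|_q\le CA\eta^\beta$ for
$0<\eta\le2$, where $C$ depends only on $C_0,d,m,\alpha$ and $q$.
\end{lemma}

\begin{proof}
This is the usual chaining argument. Choose a point of $\Gamma$ in every dyadic
cube that meets $\Gamma$. Let $\pi_jt$ be the point chosen in the cube of side
$2^{-j}$ that contains $t$. The pair $(\pi_jt,\pi_{j-1}t)$ is determined by this
cube. It therefore takes at most $C_02^{jm}$ values, and its two points are
within $2^{1-j}$ of each other. Bounding a maximum of $q$th powers by their sum
gives
\[
\Bigl\|\sup_{t\in\Gamma}|f_{\pi_jt}-f_{\pi_{j-1}t}|\Bigr\|_q\le CA2^{-j\beta}.
\]
Let $2^{-i-1}<\eta\le2^{-i}$. If $|t-t'|\le\eta$, then $t$ and $t'$ lie in equal
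or adjacent cubes of side $2^{-i}$. There are at most $3^dC_02^{im}$ pairs
$(\pi_it,\pi_it')$ of this kind, and their largest increment has norm at most
$CA2^{-i\beta}$. By continuity,
$f_t=f_{\pi_it}+\sum_{j>i}(f_{\pi_jt}-f_{\pi_{j-1}t})$. Summing the bounds
proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kolmogorov}]
If $d\le N$, apply Lemma~\ref{lem:chaining} with $\Gamma=B$ and $m=d$. Otherwise
apply it to the set given by Lemma~\ref{lem:reduction} with $m=N$.
\end{proof}

\begin{lemma}[From gradients to increments]
\label{lem:increments}
Let $U$ be an open cube, $v\in\R^d$ and $q\ge1$. Let $f_\theta(x)$ be jointly
measurable, and definable and continuous in $\theta\in U$ for $\nu$-almost every
$x$. If $\|v^T\nabla f_\theta\|_q\le A$ for almost every $\theta\in U$, then
$\|f_{\theta+v}-f_\theta\|_q\le A$ whenever $\theta,\theta+v\in U$.
\end{lemma}

\begin{proof}
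By (O1) and Fubini's theorem, almost every point of $U$ has two properties: the
gradient exists there for $\nu$-almost every $x$, and the assumed bound holds
there. For almost every $\theta\in U\cap(U-v)$, almost all points of the segment
from $\theta$ to $\theta+v$ have both properties. On this segment $f(x)$ is
continuous and piecewise monotone and $C^1$, hence absolutely continuous.
Minkowski's integral inequality gives the claim for these $\theta$. Continuity
and Fatou's lemma extend it to every $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Suppose that $f_n\to f$ almost everywhere on a set outside which $f$ vanishes,
and that $\limsup\|f_n\|_2\le\|f\|_2$. Then $f_n\to f$ in $L^2$. Indeed,
\citet[Proposition~2.29]{vdV} gives convergence on the set, and the norm bound
then leaves no mass outside it.

Apply this with the set $\{p_{\theta_0}>0\}$ and
$f=\frac12v^T\dot\ell_{\theta_0}s_{\theta_0}$. First take
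$f_n=(s_{\theta_0+\epsilon_nv_n}-s_{\theta_0})/\epsilon_n$, where
$\epsilon_n\downarrow0$ and $v_n\to v$. The gradient of $s_\theta(x)$ vanishes
at any zero at which it exists. Hence Lemma~\ref{lem:increments} and the
continuity of $I$ give $\limsup\|f_n\|_2^2\le v^TI(\theta_0)v/4=\|f\|_2^2$. This
proves differentiability. Taking
$f_n=\frac12v^T\dot\ell_{\theta_n}s_{\theta_n}$ with $\theta_n\to\theta_0$
proves continuity of the derivative.
\end{proof}

\section{From envelope bounds to the likelihood}
\label{app:likelihood}

In this appendix the model is tame, $a\in(0,1/2]$ is fixed, and
\[
l_\theta=\log(p_\theta/p_{\theta_0}),\qquad
W_\theta=(p_\theta/p_{\theta_0})^a,\qquad R_\theta=s_\theta/s_{\theta_0}.
\]
Note that $2\E_{\theta_0}(R_\theta-1)=-H^2(\theta,\theta_0)$, and that
$\max(l_\theta,-L)$ is a Lipschitz function of $W_\theta$ with constant
$e^{aL}/a$.

\begin{lemma}[Tail bound]
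\label{lem:tail}
Let $\theta_0\in K$, and put
$F_\delta=\sup\{|W_\theta-1|:\theta\in K,\ H(\theta,\theta_0)\le\delta\}$. If
$\E_{\theta_0}F_\delta^2\le A\delta^2$ for all $\delta>0$, then
\[
P_{\theta_0}\{\Lambda_n(\theta)\ge0\text{ for some }\theta\in K
\text{ with }\sqrt nH(\theta,\theta_0)>y\}\le Ce^{-cy^2}.
\]
The constants depend only on $a$, $A$, $K$ and the model.
\end{lemma}

\begin{proof}
Choose $M$ with $e^{aM}\ge2$ and $2Ae^{-aM}\le a/16$. Let $\xi_\theta$ be
$l_\theta$ clipped to $[-2,M]$. Since $\max(2\log R,-2)\le2(R-1)$ for $R\ge0$,
we have $\E_{\theta_0}\xi_\theta\le-H^2(\theta,\theta_0)$.

Consider the shell $\{\theta\in K:\delta/2<H(\theta,\theta_0)\le\delta\}$. On
it, $l_\theta\le\xi_\theta+Y$, where $Y=a^{-1}\log^+\{e^{-aM}(1+F_\delta)\}$.
Hence
\[
\Lambda_n(\theta)\le-\frac{n\delta^2}4+S+\sum_{i=1}^nY(X_i),
\]
where $S$ is the supremum over the shell of
$|\sum_i\{\xi_\theta(X_i)-\E_{\theta_0}\xi_\theta\}|$.

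The variable $Y$ vanishes unless $F_\delta>1$, so
$e^{aY}-1\le2e^{-aM}F_\delta^2$. Thus $\E_{\theta_0}e^{aY}\le1+a\delta^2/16$, and
Markov's inequality gives
\[
P_{\theta_0}\Bigl\{\sum_iY(X_i)\ge n\delta^2/8\Bigr\}\le e^{-an\delta^2/16}.
\]
The functions $\xi_\theta$ are uniformly bounded and satisfy
$|\xi_\theta|\le CF_\delta$. By \eqref{eq:vc}, $\E S\le C\sqrt n\delta$. By
\eqref{eq:talagrand}, $P_{\theta_0}(S\ge n\delta^2/8)\le e^{-cn\delta^2}$ as
soon as $\sqrt n\delta$ exceeds a constant $y_0$. For $y\ge y_0$, sum these
bounds over $\delta=2^jy/\sqrt n$, $j\ge1$. For $y<y_0$, enlarge $C$.
\end{proof}

\begin{lemma}[Tightness of the likelihood ratio]
\label{lem:tight}
Let the true value $\theta_0\in K$ depend on $n$. Put
$\vartheta(t)=\theta_0+G_nt$ for $t\in B$, where $G_n\to0$ are matrices. Suppose
that, for some $\alpha>0$ and all large $n$,
$\sqrt nH(\vartheta(t),\vartheta(t'))\le C|t-t'|^\alpha$, and that
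\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}
n\E_{\theta_0}\omega(W_{\vartheta(\cdot)},\eta)^2=0 .
\]
Then $Z_n(t)=\exp\Lambda_n(\vartheta(t))$ is asymptotically equicontinuous in
probability on $B$. Since $Z_n(0)=1$, it is asymptotically tight in $C(B)$.
\end{lemma}

\begin{proof}
For $L\ge2$, let $\xi_t=\max(l_{\vartheta(t)},-L)$ and
$S^L_n(t)=\sum_i\xi_t(X_i)$. The class $\{\xi_t-\xi_{t'}:|t-t'|\le\eta\}$ has
envelope $C_L\,\omega(W_{\vartheta(\cdot)},\eta)$. By \eqref{eq:vc}, the process
$S^L_n-\E S^L_n$ is asymptotically equicontinuous.

For the mean, write $\xi_t=2(R_{\vartheta(t)}-1)+\rho(R_{\vartheta(t)})$, where
$\rho(R)=\max(2\log R,-L)-2(R-1)$. Except at its one kink, $\rho$ satisfies
$|\rho'(R)|\le C_L|R-1|$. The Cauchy--Schwarz inequality therefore gives
\[
|\E_{\theta_0}(\xi_t-\xi_{t'})|\le C_LH(\vartheta(t),\vartheta(t'))
\{H(\vartheta(t),\theta_0)+H(\vartheta(t'),\theta_0)\}
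\le\frac{C_L}n|t-t'|^\alpha .
\]
Thus $S^L_n$ is asymptotically equicontinuous. Since $S_n^L(0)=0$, its uniform
norm is $O_p(1)$, and $\exp S^L_n$ is asymptotically equicontinuous as well.

If $\exp S^L_n(t)\ne Z_n(t)$, then some term of $S^L_n(t)$ equals $-L$, and so
$S^L_n(t)\le S^2_n(t)+2-L$. Hence, for all $t$,
\[
0\le\exp S^L_n(t)-Z_n(t)\le e^{2-L}\exp S^2_n(t).
\]
The supremum of $\exp S^2_n$ is $O_p(1)$ and does not involve $L$. Letting
$L\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}[Regular models]
\label{lem:efficient}
Let the model be tame and regular. Suppose that there are $\gamma,C>0$ such
that, for all $\theta_0\in K$, $0<\delta\le\delta_0$ and $0<\eta\le2$,
\begin{equation}
\E_{\theta_0}(\bar p_K/p_{\theta_0})^{2a}\le C,\qquad
\E_{\theta_0}\omega(W_{\theta_0+\delta\,\cdot},\eta)^2
\le C\delta^2(\eta^\gamma+\delta^\gamma).
\label{eq:envelope}
\end{equation}
Then conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for $K$.
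\end{lemma}

\begin{proof}
Regularity and compactness give
$c|\theta-\theta'|\le H(\theta,\theta')\le C|\theta-\theta'|$ on $K'$. The
hypothesis of Lemma~\ref{lem:tail} therefore holds uniformly in $\theta_0$. For
small $\delta$ it follows from the second bound in \eqref{eq:envelope} with
$\eta=2$, and for the remaining $\delta$ from the first. This proves (i).

For the uniform statements it suffices to let $\theta_0$ run through a
convergent sequence. Put $Q_n(t)=t^T\Delta_n-\frac12t^TI(\theta_0)t$. In a
regular model, uniformly for $\theta_0$ in compact sets, $\Delta_n$ is
asymptotically $\mathcal N_d\{0,I(\theta_0)\}$ and
$\Lambda_n(\theta_0+t/\sqrt n)=Q_n(t)+o_p(1)$ for each fixed $t$
\citep[Proposition~2.1.2]{BKRW}.

Apply Lemma~\ref{lem:tight} with $G_n$ equal to $M/\sqrt n$ times the identity.
It follows that $\exp\Lambda_n(\theta_0+t/\sqrt n)-\exp Q_n(t)$ is
asymptotically equicontinuous on $\{|t|\le M\}$. This difference tends to zero
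in probability at each $t$, hence uniformly. Since $\exp Q_n$ is bounded away
from zero in probability on this set, we may take logarithms. This proves (ii).

Let $\widehat t=\sqrt n(\mle-\theta_0)$ and
$\widetilde t=I(\theta_0)^{-1}\Delta_n$. Both are $O_p(1)$. If $\theta_0$ tends
to an interior point of $K$, then $\theta_0+\widetilde t/\sqrt n\in K$ with
probability tending to one. By (ii) and the definition of $\mle$,
\[
\tfrac12(\widehat t-\widetilde t)^TI(\theta_0)(\widehat t-\widetilde t)
=Q_n(\widetilde t)-Q_n(\widehat t)\le o_p(1).
\]
This proves (iii).
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N=1$, take $q=2$. Put $u_\theta=p_\theta^{1/q}$ and $a=1/q$. For almost every
$\theta$, the pointwise gradient exists $\nu$-almost everywhere and agrees with
the derivative in quadratic mean. For these $\theta$,
$\int|\nabla u_\theta|^qd\nu=q^{-q}\E_\theta|\dot\ell_\theta|^q$. By $(M_q)$ and
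Lemma~\ref{lem:increments},
\[
\|u_{\theta_0+\delta t}-u_{\theta_0+\delta t'}\|_q\le C\delta|t-t'|,
\qquad\theta_0\in K,\quad\delta\le\delta_0,\quad t,t'\in B.
\]
Apply Proposition~\ref{prop:kolmogorov} with $c=(\theta_0,\delta)$, ranging over
the definable set on which $\theta_0+\delta B\subset K'$. This gives
\begin{equation}
\|\omega(u_{\theta_0+\delta\,\cdot},\eta)\|_q\le C\delta\eta^\beta,
\qquad\beta=1-\min(N,d)/q>0 .
\label{eq:u-modulus}
\end{equation}
Since $W_\theta=u_\theta/u_{\theta_0}$ and $u_{\theta_0}^q=p_{\theta_0}$, the
left side bounds the $L^q(P_{\theta_0})$ norm of
$\omega(W_{\theta_0+\delta\,\cdot},\eta)$. As $q\ge2$, the second bound in
\eqref{eq:envelope} follows.

With $\eta=2$, \eqref{eq:u-modulus} shows that the supremum of $p_\theta$ over
$\theta_0+\delta_0B$ is integrable. Finitely many such cubes cover $K$, so
$\int\bar p_K\,d\nu<\infty$. Jensen's inequality now gives the first bound in
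\eqref{eq:envelope}, and Lemma~\ref{lem:efficient} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Take $q$ and $b$ from \eqref{eq:product} for the set $K'$. Put
$u_\theta=p_\theta^{1/q}$ and $\beta=1-m/q$. Let $\phi_{j,\theta}$ be
$\log\{g_j(\theta,\cdot)/g_j(\theta_0,\cdot)\}$ clipped to $[-1,1]$, and let it
be zero where $g_j(\theta_0,\cdot)=0$. It is a definable function of
$\theta_0$, $\theta$ and at most $m$ coordinates of $x$. We fix $j$ and drop it
from the notation.

The product $u_\theta\phi_\theta$ is continuous in $\theta$, because $\phi$ is
bounded and is continuous wherever $u>0$. Almost everywhere,
\[
|\nabla u|+|\nabla(u\phi)|\le Cu\sum_i|\nabla\log g_i| .
\]
Regard all functions as functions of $t\in B$ through
$\theta=\theta_0+\delta t$. By Lemma~\ref{lem:increments}, $u$ and $u\phi$ are
$C\delta$-Lipschitz from $B$ to $L^q(\nu)$, uniformly in $\theta_0\in K$.

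Apply Lemma~\ref{lem:reduction} to $\phi$, with $c=(\theta_0,\delta)$, to obtain
a set $\Gamma$. Then apply Lemma~\ref{lem:chaining} on $\Gamma$ to $u$ and
$u\phi$:
\[
\|\omega_\Gamma(u,\eta)\|_q+\|\omega_\Gamma(u\phi,\eta)\|_q\le C\delta\eta^\beta,
\qquad\|\omega_\Gamma(u,2)\|_q\le C\delta .
\]
Let $G=\{\omega_\Gamma(u,2)\le u_{\theta_0}/2\}$. The second bound gives
$P_{\theta_0}(G^c)\le C\delta^q$. On $G$ we have $u_t\ge u_{\theta_0}/2$ for
$t\in\Gamma$, since $0\in\Gamma$. The identity
\[
u_t(\phi_t-\phi_{t'})=(u_t\phi_t-u_{t'}\phi_{t'})-(u_t-u_{t'})\phi_{t'}
\]
then shows that, on $G$,
\[
u_{\theta_0}\,\omega(\phi,\eta)\le4\{\omega_\Gamma(u\phi,\eta)+\omega_\Gamma(u,\eta)\}.
\]
Off $G$ we use $\omega(\phi,\eta)\le2$. Consequently, for every $j$,
\begin{equation}
\E_{\theta_0}\omega(\phi_j,\eta)^2\le C\delta^2\eta^{2\beta}+C\delta^q,
\qquad\E_{\theta_0}\omega(\phi_j,2)^q\le C\delta^q .
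\label{eq:factor-modulus}
\end{equation}

Let $\mathcal A=\{\sum_j\omega(\phi_j,2)\ge1\}$, so that
$P_{\theta_0}(\mathcal A)\le C\delta^q$. Choose $a\in(0,1/2]$ so small that
$q'=q(1-2a/b)>2$. Off $\mathcal A$ no clipping occurs, so
$W=\exp(a\sum_j\phi_j)$ and $\omega(W,\eta)\le\sum_j\omega(\phi_j,\eta)$. On
$\mathcal A$ we use $\omega(W,\eta)\le(\bar p_{K'}/p_{\theta_0})^a$. By
H\"older's inequality and \eqref{eq:product},
\[
\E_{\theta_0}\{\omega(W,\eta)^2\mathbf 1_{\mathcal A}\}
\le CP_{\theta_0}(\mathcal A)^{1-2a/b}\le C\delta^{q'}.
\]
Together with \eqref{eq:factor-modulus}, this gives the second bound in
\eqref{eq:envelope}. The first holds because $2a<b$. Lemma~\ref{lem:efficient}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonregular}]
Take $a=1/2$. Apply Proposition~\ref{prop:kolmogorov} with $q=2$ to
$s_{\theta_0+Gt}$, where the auxiliary parameter is the matrix $G$, ranging over
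a small cube of matrices around zero. No definability of
$\delta\mapsto D_\delta$ is needed. With $G=MD_\delta$, (H1) gives, for small
$\delta$,
\begin{equation}
\E_{\theta_0}\omega(W_{\theta_0+MD_\delta\,\cdot},\eta)^2
\le C_M\,\delta^2\eta^{2\alpha-1}.
\label{eq:nonregular-modulus}
\end{equation}
By (H2) with $L=1$, this bound with $\eta=2$ yields the hypothesis of
Lemma~\ref{lem:tail} for small $\delta$. For the remaining $\delta$, the
hypothesis follows from the integrability of $\bar p_K$. This proves the tail
bound, and (H2) then gives $\widehat t_n=O_p(1)$.

Part (ii) follows from (H1), \eqref{eq:nonregular-modulus} and
Lemma~\ref{lem:tight} with $G_n=MD_{1/\sqrt n}$. If the finite-dimensional laws
converge, then $Z_n$ converges in law to a continuous process, uniformly on
compact sets. The sets $D_{1/\sqrt n}^{-1}(K-\theta_0)$ eventually contain every
compact set, and $\widehat t_n$ is tight. Part (iii) is therefore the argmax
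theorem \citep[Corollary~5.58]{vdV}.
\end{proof}

\section{Exactness of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The construction uses the classical logarithmic cutoff, which shows that a point
of $\R^m$ has zero $m$-capacity. Let $m=\min(N,d)$ in part (i) and $m=d$ in part
(ii). Distances in this proof are Euclidean.

\emph{The model.} Let $\Theta=(-\epsilon,\epsilon)^d$ with
$\epsilon=1/\{2d(d+1)\}$. Let $\lambda_1=2^{-m-1}$, let
$\lambda_j\le\lambda_{j-1}^2$ be positive numbers to be chosen, and put
$C_j=[\lambda_j,2\lambda_j)^m$. An observation has level $j\ge0$ with
probability $2^{-j-1}$. At level $0$ it takes $d+1$ values, with probabilities
$1/(d+1)+\theta_i$, $i\le d$, and $1/(d+1)-\sum_i\theta_i$. At level $j\ge1$ it
is a pair $(Z,e)$, where $Z$ is uniform on $C_j$, $e\in\{0,1\}$ and
\[
P_\theta(e=1\mid Z=z)=\zeta^m,\qquad
\zeta=z_1^{2/m}+\tfrac12\varphi(\theta,z),\qquad
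\varphi(\theta,z)=\chi\Bigl(z_1^2\log\frac{z_1^3}{\rho(\theta,z)}\Bigr).
\]
Here $\chi$ is a nondecreasing, piecewise polynomial $C^2$ function, equal to $0$
on $(-\infty,0]$ and to $1$ on $[1,\infty]$. The quantity $\rho(\theta,z)$ is the
distance from $(\theta_1,\ldots,\theta_m)$ to the set
\[
S_z=\{z\}\quad\text{in part (i)},\qquad
S_z=z+\lambda_j\mathbb Z^m\quad\text{in part (ii)}.
\]
We call an observation with $e=1$ a success.

With respect to a finite measure, the densities are the level-$0$
probabilities, $\zeta^m$ and $1-\zeta^m$. They are $C^2$ in $\theta$, because
$\varphi=1$ near $\rho=0$ and $\varphi=0$ for $\rho\ge8\lambda_j^3$. Also
$0<\zeta\le3/4$. In part (i) the formula for $\zeta$ does not involve $j$, and it
is definable on $(0,2\lambda_1)^m$. Placing two copies of this cube and $d+1$
further points disjointly in $\R^m\subset\R^N$ gives a tame model. In part (ii),
map the sample space into $\R$ by a Borel isomorphism.

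\emph{Moments.} Fix a level $j\ge1$ and write $\lambda=\lambda_j$. The gradient
$\nabla_\theta\varphi$ vanishes unless
$\lambda^3e^{-1/\lambda^2}\le\rho\le8\lambda^3$, and its norm is at most
$C\lambda^2/\rho$. For every $\theta$, the variable $\rho(\theta,Z)$ has density
at most $C\lambda^{-m}\rho^{m-1}$. Hence
\[
\E_\theta(|\dot\ell_\theta|^m\mid\text{level }j)\le C\E|\nabla_\theta\varphi|^m
\le C\lambda^m(\lambda^{-2}+\log8)\le C,
\]
because $m\ge2$. Thus $(M_m)$ holds, and $I(\theta)$ is a uniformly convergent
series of continuous terms. Level $0$ makes the model identifiable and
$I(\theta)$ nonsingular. A model with $C^1$ densities and these properties is
regular \citep[Proposition~2.1.1]{BKRW}. We also record that, for every
$\theta$,
\begin{equation}
P\{\varphi(\theta,Z)>0\mid\text{level }j\}\le C\lambda^4,\qquad
\lambda^2\le P_\theta(e=1\mid\text{level }j)\le C\lambda^2 .
\label{eq:bump}
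\end{equation}

\emph{Choice of the scales.} Let $A_{j-1}\ge1$ bound the first two
$\theta$-derivatives of the log-density on all levels below $j$, uniformly in
$\theta$ and the observation. It depends only on
$\lambda_1,\ldots,\lambda_{j-1}$. Choose $\lambda_j$ so small that
$\log(1/\lambda_j)\ge j2^jA_{j-1}$.

\emph{Failure of the rate.} Let $\theta_0=0$ in part (i), and let $\theta_0$ be
arbitrary in part (ii). Put $\lambda=\lambda_j$ and
$n=\lceil2^j\lambda^{-2}\rceil$, and let $j\to\infty$. By \eqref{eq:bump}, the
expected number of successes of level $j$ lies in $[1/2,C]$. The expected number
of successes of higher level tends to zero. Hence, with probability bounded away
from zero, there is exactly one success of level at least $j$, and its level is
$j$. Call its location $Z^*$. There is a parameter $\theta^*$, determined by
$Z^*$ and within $2\sqrt m\lambda$ of $\theta_0$, with $\rho(\theta^*,Z^*)=0$.

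We discard two events whose probabilities tend to zero. The first is that a
success of level $j$ has $\rho(\theta_0,Z)\le2\lambda/j$. The expected number of
such successes is at most $Cn2^{-j}(\lambda^2j^{-m}+\lambda^4)\to0$. The second
is that another observation of level at least $j$ has $\varphi(\theta^*,Z)>0$.
By \eqref{eq:bump} and independence, the expected number of pairs of this kind
is at most $Cn2^{-j}\lambda^4\to0$.

On the remaining event, compare $\theta^*$ with any $\theta$ within $\lambda/j$
of $\theta_0$. There are three kinds of observation.
\begin{enumerate}[label=(\alph*)]
\item For the success, $\varphi(\theta,Z^*)=0$ and $\varphi(\theta^*,Z^*)=1$. It
contributes at least $\log\{2^{-m}/(4\lambda^2)\}$ to
$\Lambda_n(\theta^*)-\Lambda_n(\theta)$.
\item The other observations of level at least $j$ have $e=0$ and
$\varphi(\theta^*,Z)=0$. Their contribution is nonnegative.
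\item The observations of lower level have scores with mean zero, since the law
of the level does not depend on $\theta$. By Taylor's formula at $\theta_0$,
their contribution is, uniformly in $\theta$,
\[
O_p\{A_{j-1}(\sqrt n\lambda+n\lambda^2)\}=O_p(2^jA_{j-1})=o_p\{\log(1/\lambda)\}.
\]
\end{enumerate}
So, with probability bounded away from zero, no maximizer lies within
$\lambda/j$ of $\theta_0$. Since $\sqrt n\lambda/j\ge2^{j/2}/j\to\infty$, the
theorem follows.
\end{proof}

\section{The kappa and beta models}
\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Let $\nu$ be Lebesgue measure on $\{x_1>\cdots>x_r\}$. We apply
Theorem~\ref{thm:product} with $m=1$. The factors are $\sigma^{-1}T(x_j)^{1-k}$,
$j\le r$, and $\prod_{i<r}(1-ih)\,F(x_r)^{1-rh}$. Each is set to zero where
$w\le0$, and the last also where $hT\ge1$. They are definable, and analytic in
$\theta$ where positive. Write $T_j=T(x_j)$, and let $k^\pm$ and $h^\pm$ denote
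positive and negative parts. Constants are uniform on a compact set
$K\subset\Theta_r$.

\emph{A bound on the density.} There is $\gamma>0$ such that
\begin{equation}
F^{1-rh}\le C(1+T)^{-r-k^--\gamma}.
\label{eq:F-decay}
\end{equation}
To see this, fix $\epsilon>0$ with $1/\{\epsilon(r+1)\}\ge r+k^-+1$ on $K$. For
$h\ge-\epsilon$, use $F\le(1+\epsilon T)^{-1/\epsilon}$ and $1-rh>1/(r+1)$. For
$h<-\epsilon$, use $F^{1-rh}=(1+|h|T)^{-r-1/|h|}$ and $1/|h|-k^->1/(2|h|)$.
Since $T_j\le T_r$, \eqref{eq:F-decay} gives
\begin{equation}
p_\theta(x)\le C(1+T_r)^{-\gamma}\prod_{j<r}(1+T_j)^{k^-}.
\label{eq:kappa-bound}
\end{equation}
This is bounded if $(r-1)k^-\le\gamma$. Otherwise
$T_j^{k^-}=1/w(x_j)\le C/(x_j-x_r)$. Hence
\begin{equation}
\bar p_K(x)\le C\{1+(x_{r-1}-x_r)^{-1}\}^{r-1},
\label{eq:kappa-envelope}
\end{equation}
where the right side is a constant if $r=1$.

\emph{Tameness.} A fixed $x$ can reach the boundary of the support in three
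ways. If $w(x_1)\to0$ with $k>0$, then $T_1\to0$ and the other factors stay
bounded. If $w(x_r)\to0$ with $k<0$, then $T_r\to\infty$ while the other $T_j$
stay bounded, and \eqref{eq:kappa-bound} applies. If $hT_r\to1$ with $T_r$
bounded, then $F(x_r)\to0$. In each case $p_\theta(x)\to0$, which proves (T2).

\emph{Moments.} Put $Y(x)=-\log F(x)=\int_0^{T(x)}(1-hs)^{-1}ds$,
$Y_j=Y(X^{(j)})$ and $Y_0=0$. A change of variables in \eqref{eq:kappa} shows
that the increments $Y_j-Y_{j-1}$ are independent exponential variables with
rates $1-(j-1)h\ge1-(r-1)h^+$. Let $U=\min(Y_1,1)$ and $V=T_r/(1-hT_r)$. Since
$T_j=\int_0^{Y_j}e^{-hs}ds$ and $V=\int_0^{Y_r}e^{hs}ds$,
\[
cU\le T_j\le Y_re^{h^-Y_r},\qquad V\le Y_re^{h^+Y_r}.
\]
The gradient of $L=\log T$ with respect to $(\mu,\sigma,k)$ is
\begin{equation}
\nabla L=\Bigl(\frac{e^{-kL}}\sigma,\ -\frac1\sigma\int_0^Le^{-ks}ds,\
-\int_0^L(L-s)e^{-ks}ds\Bigr).
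\label{eq:gradL}
\end{equation}
As in \citet{PSP}, it follows that $|\nabla L|\le C\max(1,T^{-k})(1+|L|)^2$. The
gradient of $Y(x_r)$ with respect to $(\mu,\sigma,k)$ is $V\nabla L$, and
$0\le\partial_hY(x_r)\le VY_r$. The logarithmic gradient of every factor is
therefore bounded by
\[
C\,U^{-k^+}(1+|\log U|)^2(1+Y_r)^C\exp\{(h^++h^-k^-)Y_r\}.
\]
Its $q$th moment is bounded on $K$ if, throughout $K$,
\[
qk^+<1,\qquad q(h^++h^-k^-)<1-(r-1)h^+ .
\]
For $q=2$ these inequalities define $\Theta_r$. By compactness they hold on $K$
for some $q>2$.

Next, $1/p_\theta(X)\le CU^{-C}e^{CY_r}$. Since
$|dx/dY|=\sigma T^{k-1}e^{-hY}\ge ce^{-CY}$, we also have
$X^{(r-1)}-X^{(r)}\ge c(Y_r-Y_{r-1})e^{-CY_r}$ for $r\ge2$. By
\eqref{eq:kappa-envelope}, a small positive power of $\bar p_K/p_\theta$ has
bounded expectation on $K$. This proves \eqref{eq:product}.

\emph{Regularity.} Represent the increments of $(Y_j)$ as standard exponential
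variables divided by their rates. The score is then continuous in $\theta$ and
bounded in $L^q$ with $q>2$. Hence $I(\theta)$ is continuous, and
Lemma~\ref{lem:regular} applies. For $x$ with $0<F(x)<1$ and $r\ge2$,
\[
P_\theta(X^{(1)}\le x)=e^{-Y(x)},\qquad
P_\theta(X^{(2)}\le x)=e^{-Y(x)}\Bigl(1+\int_0^{Y(x)}e^{hs}ds\Bigr).
\]
These functions determine $Y$, then $h$, then $T$, and so $\theta$.

If $v^TI(\theta)v=0$, both probabilities have derivative zero in the direction
$v$. The first shows that $Y(x)$ has derivative zero, and the second then shows
that the $h$-component of $v$ is zero. The remaining components give a linear
relation among the entries of \eqref{eq:gradL} on an interval. These entries are
entire functions of $L$ that vanish to orders $0$, $1$ and $2$ at $L=0$, so
$v=0$. When $h$ is fixed, only the first probability is needed, and $r=1$ is
allowed.

\emph{Points outside $\Theta_r$.} The probability that the observation has a
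coordinate within $\epsilon$ of an endpoint is at least $c\epsilon^{1/k}$ if
$k>0$. It is at least $c\epsilon^{1/h-r+1}$ if $h>0$, and at least
$c\epsilon^{1/(hk)}$ if $h,k<0$. These bounds follow from the laws of $Y_1$ and
$Y_r-Y_{r-1}$. Outside $\Theta_r$, one of the exponents is at most $2$. A shift
of $\mu$ by $\pm\epsilon$ then puts mass at least $c\epsilon^2$ outside the
original support. Differentiability in quadratic mean would require this mass to
be $o(\epsilon^2)$.
\end{proof}

\paragraph{The beta model.}
The model of Section~\ref{sec:nonregular} is tame, and $\bar p_K$ is bounded with
bounded support.

For (H1), change one coordinate at a time. Changing a shape by $\epsilon$ gives
$H\le C\epsilon$, because the corresponding score has bounded variance. Now move
$e_i$ by $\epsilon$. The points within $2\epsilon$ of $e_i$ contribute
$O(\epsilon^{\kappa_i})$ to $H^2$. By the mean value theorem, the remaining
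points contribute at most
$C\epsilon^2(1+\int_\epsilon^1y^{\kappa_i-3}dy)=O(\epsilon^{\kappa_i})$. On the
relevant parameter set $|\kappa_i-\kappa_{i0}|\le M\delta$, so
$\delta^{\kappa_i/\kappa_{i0}}\le C_M\delta$. Thus (H1) holds for any $\alpha$
with $1<2\alpha<\min(\kappa_{10},\kappa_{20})$.

For (H2), take a compact interval inside the true support. On it the density is
smooth in $\theta$ near $\theta_0$, and the four components of the score are
linearly independent. Together with identifiability, this gives
$H(\theta,\theta_0)\ge c|\theta-\theta_0|$ on $K$. So
$H(\theta,\theta_0)\le L\delta$ implies $|\kappa_i-\kappa_{i0}|\le C\delta$.
Between $e_i$ and $e_{i0}$ only one of the two densities is positive, whence
\[
L^2\delta^2\ge H^2(\theta,\theta_0)\ge c|e_i-e_{i0}|^{\kappa_{i0}+C\delta}.
\]
It follows that $|e_i-e_{i0}|\le C\delta^{2/\kappa_{i0}}$, as required.

\end{document}
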